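# Characterizing the Cost of Interaction in Distributed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $M$ clients holds $N$ i.i.d. samples of a convex, Lipschitz, possibly nonsmooth loss on $\mathbb R^d$. We ask how many rounds of polynomial-length messages they need to match the accuracy of their pooled data. With polylogarithmically many rounds, the best possible excess risk is $\tilde\Theta\big(1/\sqrt{MN}+\sqrt{\min\{d,N\}}/N\big)$, provided $d$ exceeds a polylogarithm. Few rounds therefore suffice once $N\gtrsim Md$, and this threshold is sharp up to logarithmic factors. When the dimension is unrestricted, $\tilde\Theta(\sqrt M)$ rounds are necessary and sufficient. The lower bounds hold for arbitrary protocols. In our algorithm each client sends a single message of $\tilde O(d)$ bits, which can be made differentially private. Its main idea is that a private sampler turns one client's data into a preconditioner for the population loss, with no smoothness or curvature assumption.

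## 1 Introduction

We study $M$ clients who each hold $N$ independent samples from a distribution $\mathcal P$. They communicate through a server in order to minimize

$$\mathcal L(x)=\mathbb E_{z\sim\mathcal P}[\ell(x;z)] \tag{1}$$

over a convex body $\mathcal X\subset\mathbb R^d$. The losses are convex and Lipschitz, and nothing else is assumed about them. Each client may require its messages to be $(\varepsilon,\delta)$ differentially private. The benchmark for the excess risk is

$$\mathsf{OPT}:=\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt M\,N\varepsilon},$$

where $\varepsilon=\infty$ stands for the non-private problem.

**Communication cost.** Salgia, Pavlovic, Chi and Zhao (2025) asked how much communication this benchmark requires when data are plentiful relative to the dimension. Their cutting-plane algorithm, Charter, attains it under an isotropic noise assumption, using $\tilde O(d)$ rounds and $\tilde O(d^2)$ bits per client. They also state that $\Omega(d^2)$ bits per client are necessary.

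That lower bound cannot hold as stated, because of the following folklore relay. Each client in turn runs $N$ steps of projected SGD from the last posted iterate. It then posts its final and average iterates to logarithmic precision. This gives excess risk $O(1/\sqrt{MN})$ with $\tilde O(d)$ bits per client. For $M=N=d$ and unit noise, the risk is $O(1/d)$, whereas their Theorem 1 would force $\tilde\Omega(1/\sqrt d)$.

The relay takes $M$ rounds. So the concern behind Charter remains open: how often must clients communicate when the loss is nonsmooth and nearly flat?

**Privacy.** Privacy usually enters this problem as a source of error. Here it is also a tool. A private algorithm cannot overfit bounded nonnegative statistics of its data, and Bregman divergences of convex losses are such statistics. We use this fact to reduce the number of rounds even when no privacy is requested.

**The accuracy-interaction-privacy trade-off.** The message length must be limited for the question to be meaningful, since otherwise non-private clients could upload their datasets in one round. Our lower bound allows every client a message of any polynomial length in every round. Our algorithm needs one vector per client in total.

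### 1.1 Main results

- *Lower bound for arbitrary protocols:* If $d\ge\tilde\Omega(R^3)$, every $R$-round protocol has worst-case excess risk
$$\tilde\Omega\left(\min\left\{\frac1{R\sqrt N},\ \frac{\sqrt d}{R^2N}\right\}\right).$$
The message length and the number of clients enter only through logarithms. Local computation is unlimited, and all clients have the same distribution.

- *An algorithm with little interaction:* For $\varepsilon\le1$ and $R\gtrsim\log(MN)$, our algorithm Mooring has excess risk
$$\tilde O\left(\mathsf{OPT}+\frac1R\min\left\{\frac1{\sqrt N},\ \frac{\sqrt d}{N\varepsilon}\right\}\right).$$
Without privacy, the same bound holds with $\varepsilon$ replaced by $1$ inside the minimum.

- *Two sharp characterizations:* The bounds match for polylogarithmic $R$ when $\varepsilon$ is constant or infinite. They also match when $d\ge\tilde\Omega(NR^2+R^3)$, for every $\varepsilon$. The first case gives the threshold $N\approx Md$, and the second gives the dimension-free round complexity $\tilde\Theta(\sqrt M)$. Between these cases a gap remains (Section 5).

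The table lists the cost of reaching excess risk $\tilde O(1/\sqrt{MN})$ without privacy, omitting logarithms.

| Method | Rounds | Bits per client |
|---|---|---|
| Relay SGD | $M$ | $d$ |
| Gao et al. (2024) | $\sqrt{MN}$ | $d\sqrt{MN}$ |
| Charter (isotropic noise) | $d$ | $d^2$ |
| Mooring | $1+\sqrt{M\min\{1,d/N\}}$ | $d$ |

The assumptions differ. Gao et al. allow heterogeneous clients, and Charter allows nonconvex sample losses.

### 1.2 Related work

**Distributed SCO.** Shamir and Srebro (2014) asked how little communication suffices to retain the centralized statistical rate. The Bregman correction that we use comes from DANE (Shamir, Srebro and Zhang, 2014) and statistical preconditioning (Hendrikx et al., 2020). Those analyses compare empirical and population Hessians. The communication-efficient methods of Lee et al. (2017), Wang et al. (2017) and Dahan et al. (2026) also need smoothness.

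Results for particular nonsmooth losses, such as quantile regression (Chen et al., 2019), assume a regular population loss. For general Lipschitz losses, parallel gradient methods take $\tilde O((dMN)^{1/3})$ rounds (Bubeck et al., 2019; Carmon et al., 2023). We know of no earlier polylogarithmic round bound for this class with polynomially large $M$ and $d$.

**Private optimization.** Lowy and Razaviyayn (2023) identified $\mathsf{OPT}$ as the optimal rate with an untrusted server, with a lower bound for sequentially interactive and compositional protocols. We rely on the regularized exponential mechanism of Gopi, Lee and Liu (2022), and on the principle that privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016).

Our outer loop is the accelerated method of Lan (2012). It runs on an average of Moreau envelopes (compare Li et al., 2024), or on its soft version, the local entropy (Chaudhari et al., 2017). The high-dimensional case combines this with stability (Shalev-Shwartz et al., 2009) and localization (Feldman et al., 2020). The main new algorithmic ingredient is Lemma 5.

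**Lower bounds.** The multi-round bounds of Arjevani and Shamir (2015) and Lee et al. (2017) restrict the form of the updates. Woodworth et al. (2021) restrict access to the data to an oracle. From these works we borrow the idea of a chain whose links no single client can traverse. We also use pointer chasing (Nisan and Wigderson, 1993), planted coordinates (Shamir, 2014), and the encoding of large tables by nearly orthogonal vectors (Feldman, 2016).

**Notation:** Norms are Euclidean and logarithms are natural unless marked. We write $f\lesssim g$ when $f\le Cg$ for a universal constant $C$. Tildes hide powers of logarithms of the problem parameters. The projection onto $\mathcal X$ is $\mathrm{proj}_{\mathcal X}$, and $[t]_+=\max\{t,0\}$.

## 2 Problem Formulation

**Stochastic convex optimization.** The datasets $S_1,\dots,S_M$ are independent draws from $\mathcal P^N$. We write $\hat{\mathcal L}_S$ for the average loss on a dataset $S$, and $x^\star$ for a minimizer of $\mathcal L$ over $\mathcal X$.

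**Assumption 1.** The set $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $1$. Each $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $\mathcal L$ is finite.

Other diameters and Lipschitz constants follow by scaling. Clients know their sample losses as functions.

**Accuracy.** If a protocol $\mathscr A$ outputs $\hat x\in\mathcal X$, its excess risk is
$$\mathsf{ER}(\mathscr A)=\sup_{\ell,\mathcal P}\ \mathbb E[\mathcal L(\hat x)-\mathcal L(x^\star)].$$

**Communication cost.** An $(R,B)$-protocol has $R$ rounds. In each round, all clients simultaneously write a message on a public blackboard. A message takes one of at most $2^B$ values, where $B\ge1$. It may depend arbitrarily on the sender's data, on earlier rounds, and on public or private randomness. The server computes $\hat x$ from the blackboard and public randomness. Reading the blackboard is free.

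**Differential privacy.** A protocol is $(\varepsilon,\delta)$ differentially private if, whatever the other parties write, each client's messages satisfy
$$\Pr[\text{messages}\in O\mid S]\le e^\varepsilon\Pr[\text{messages}\in O\mid S']+\delta$$
for all events $O$ and all datasets $S,S'$ that differ in one sample. The server is not trusted. We take $\varepsilon\in(0,1]\cup\{\infty\}$ and $\delta\in(0,1)$, and put $\bar\varepsilon=\min\{\varepsilon,1\}$.

## 3 Lower Bound

Our first result shows that adding clients or lengthening messages does little to compensate for a lack of rounds.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. Let $\mathcal X$ be a ball of diameter $1$, let $\Lambda=\log(2BMR)$, and suppose $d\ge CR^3\Lambda^4$. Every $(R,B)$-protocol $\mathscr A$, private or not, satisfies*
$$\mathsf{ER}(\mathscr A)\ge c\,\min\left\{\frac1{\Lambda R\sqrt N},\ \frac{\sqrt d}{\Lambda^{5/2}R^2N}\right\}.$$

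The proof is in Appendix A. The classical bound $\mathsf{ER}\gtrsim1/\sqrt{MN}$, which applies even to pooled data, holds as well (Nemirovski and Yudin, 1983).

**Accuracy-interaction trade-off.** One client alone achieves $1/\sqrt N$. In high dimension, $R$ rounds improve this by a factor of at most $\tilde O(R)$. Thus they can realize the statistical value of only $\tilde O(R^2)$ clients.

**Comparison with existing lower bounds.** Theorem 1 covers protocols that exchange Hessians, sketches, coresets or any other summary of polynomial size. Its hard losses have descriptions longer than a message. Some such feature is unavoidable, since clients could otherwise send their samples.

**High-level proof idea.** The minimizer encodes hidden strings of bits. A sample contains large random tables. In each table, the entry addressed by a window of hidden bits equals the next hidden bit, and all other entries are fresh noise.

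A client holds tables for only a small fraction of the positions. One window beyond the publicly known prefix, it can no longer tell which entries matter. Its message is too short to describe a noticeable fraction of them. The protocol therefore advances by one window per round. We prove this by comparing the true transcript with an artificial one that advances at exactly that speed.

## 4 Algorithm

For a differentiable convex function $f$, let
$$D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle\ge0 .$$
We abbreviate $D_{\mathcal L}$ to $D$ and $D_{\hat{\mathcal L}_S}$ to $D_S$.

We first replace each loss by its Moreau envelope $\min_u\{\ell(u;z)+\frac{MN}2\|u-x\|^2\}$. The envelope is convex, $1$-Lipschitz and $MN$-smooth, and is within $1/(2MN)$ of the loss. We keep the symbols $\ell$, $\mathcal L$ and $x^\star$ for the smoothed problem. The smoothness constant affects only the rounding precision.

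**Statistical preconditioning.** Given an anchor $y$ and an accurate estimate $g$ of $\nabla\mathcal L(y)$, a client can model $\mathcal L$, up to a constant, by $D_S(x,y)+\langle g,x\rangle$. This removes the linear part of its sampling error. For nonsmooth losses, a small excess risk does not make a point a good anchor, because the gradient there may still be large. We track the stronger quantity

$$V(y):=\langle\nabla\mathcal L(y),y-x^\star\rangle=\mathcal L(y)-\mathcal L(x^\star)+D(x^\star,y). \tag{2}$$

**Algorithm design.** Clients return private samples concentrated near the minimizers of their models. Privacy lets us bound population Bregman divergences at these samples by empirical ones, and this makes $V$ contract. While the anchor is fixed, the samples also give unbiased gradients of one fixed smooth convex function. The server can therefore use acceleration without accumulating bias.

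### 4.1 The accelerated outer loop

The outer loop has a step size $\eta$ and lasts $T$ rounds. Let $A_t=t(t+1)/2$, and start from any $v_0=w_0\in\mathcal X$. In round $t$, the server posts $c_t$, forms a gradient estimate $G_t$ from the replies, and updates $v_t$ and $w_t$:

$$c_t=\frac{A_{t-1}w_{t-1}+t\,v_{t-1}}{A_t},\qquad v_t=\mathrm{proj}_{\mathcal X}(v_{t-1}-\eta tG_t),\qquad w_t=\frac{A_{t-1}w_{t-1}+t\,v_t}{A_t}. \tag{3}$$

### 4.2 The Mooring algorithm

The algorithm has two modes. In both, every round uses clients who have not yet spoken.

**The anchored mode** is used when $d\le N\bar\varepsilon^2$. Given $y$, $g$ and a center $c$, a client with data $S$ forms

$$U_{S,c}(x)=\tfrac32D_S(x,y)+\langle g,x\rangle+\tfrac\lambda2\|x-c\|^2,\qquad \mu_{S,c}(dx)\propto e^{-U_{S,c}(x)/\theta}\,\mathbb 1_{\mathcal X}(x)\,dx. \tag{4}$$

> **Algorithm 1: Mooring, anchored mode**
>
> Start with any $y\in\mathcal X$. Repeat the following epoch $J$ times, then output $y$.
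>
> 1. A group of $KT$ clients each send $\nabla\hat{\mathcal L}_S(y)+\mathcal N(0,\sigma^2I)$. Let $g$ be the average.
> 2. Run (3). In round $t$, a group of $K$ clients each send one sample $x\sim\mu_{S,c_t}$. Let $G_t$ be the average of $\lambda(c_t-x)$.
> 3. Choose $t\in\{1,\dots,T\}$ with probability $t/A_T$. The new anchor $y$ is the point sent by the first client of round $t$, projected onto $\mathcal X$.

**The plain mode** is used when $d>N\bar\varepsilon^2$. Let
$$p_{S,\lambda}(c)=\arg\min_{x\in\mathcal X}\left\{\hat{\mathcal L}_S(x)+\tfrac\lambda2\|x-c\|^2\right\}.$$
A client answers the query $(c,\lambda)$ with $\lambda(c-p_{S,\lambda}(c))+\mathcal N(0,\sigma^2I)$.

The server runs (3) once, with $G_t$ the average of $K$ answers to $(c_t,\lambda)$, and sets $u_0=w_T$. For $j=0,\dots,J-1$, it sets $\lambda_j=2^j\lambda$, averages $KT$ answers to $(u_j,\lambda_j)$ to obtain $G$, and puts $u_{j+1}=\mathrm{proj}_{\mathcal X}(u_j-G/\lambda_j)$. The output is $u_J$.

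**Quantization.** A sample $x$ is transmitted as $x-c_t$. Each transmitted coordinate is clipped to $[-Q_0,Q_0]$ and rounded randomly, without bias, to a grid of spacing $\tau/\sqrt d$.

### 4.3 Setting the parameters

- The schedule is $J=\lceil\log_2(2MN)\rceil$, $\ T=\min\{\lfloor R/J\rfloor-1,\lfloor\sqrt M\rfloor\}$ and $K=\lfloor M/(2JT)\rfloor$.
- Let $\varepsilon_0=\min\{\varepsilon,1/3\}$ and $\delta_0=\min\{\delta,1/(3MN)\}$. The noise level is $\sigma^2=162\log(1/\delta_0)/(N\varepsilon_0)^2$, except that $\sigma=0$ in the plain mode when $\varepsilon=\infty$.
- The variance bound is $\nu^2=(20/N+d\sigma^2)/K$.
- In the anchored mode, $\lambda=T\sigma\sqrt d$ and $\theta=\sigma^2/\lambda$. In the plain mode, $\lambda=T/\sqrt N+\nu/\sqrt T$.
- The step size is $\eta=1/(4\lambda+\nu T^{3/2})$.
- The quantizer uses $\tau=1/((1+\lambda)(MN)^2)$ and $Q_0=1+\sigma\sqrt{2\log(2dM^2N)}$.

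### 4.4 Performance guarantees

**Theorem 2.** *Suppose Assumption 1 holds, $R\ge2J$ and $M\ge4J^2$. Then Mooring uses at most $R$ rounds, and:*

- *it is $(\varepsilon,\delta)$ differentially private whenever $\varepsilon<\infty$;*
- *its excess risk is*
$$\tilde O\left(\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt MN\varepsilon}+\frac1R\min\left\{\frac1{\sqrt N},\frac{\sqrt d}{N\bar\varepsilon}\right\}\right);$$
- *each client sends at most one message, of $\tilde O(d)$ bits.*

The proof is in Appendix B. If $M<4J^2$, one client running an optimal centralized algorithm already attains $\tilde O(\mathsf{OPT})$.

**The number of rounds.** Let $\mathcal X$ be a ball. Let $B$ be polynomial in $d,M,N$ and at least the message length in Theorem 2. Define $R^\star$ as the least number of rounds needed to come within a fixed, sufficiently large polylogarithmic factor of $\mathsf{OPT}$. Put
$$\varrho=\frac{\sqrt{\min\{d,N\}}}{N\cdot\mathsf{OPT}}.$$
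Without privacy, $\varrho=\sqrt{M\min\{1,d/N\}}$.

**Corollary 1.**

1. *Without privacy, if $R\ge2J$ is polylogarithmic and $d\ge CR^3\Lambda^4$, the minimax excess risk is $\tilde\Theta\big(1/\sqrt{MN}+\sqrt{\min\{d,N\}}/N\big)$.*
2. *If $\varepsilon$ is constant or infinite, then $\tilde\Omega(\min\{\sqrt\varrho,d^{1/3}\})\le R^\star\le\tilde O(1+\varrho)$.*
3. *For every $\varepsilon$, if $\varrho\ge1$ and $d\ge N\varrho^2+\varrho^3$, then $R^\star=\tilde\Theta(\varrho)$. In particular, without privacy, $R^\star=\tilde\Theta(\sqrt M)$ when $d\ge MN+M^{3/2}$.*

*Proof.* The upper bounds follow from Theorem 2. Both terms in Theorem 1 are $\tilde\Omega(\varrho\,\mathsf{OPT}/R^2)$, which gives the lower bounds in parts 1 and 2. In part 3 we have $d\ge N$. For $R$ below $\varrho$ by a polylogarithmic factor, Theorem 1 applies and $\sqrt d/(R^2N)\ge1/(R\sqrt N)=\varrho\,\mathsf{OPT}/R$. ∎

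**The data-rich regime.** If $N\ge Md/\bar\varepsilon^2$, then $2\lceil\log_2(2MN)\rceil$ rounds give the centralized rate, up to logarithms, for every convex Lipschitz loss. This includes hinge and quantile losses with bounded features, under any data distribution. Conversely, suppose $M$, $d$ and $N$ are polynomially related, and $N$ is polynomially smaller than $Md$. Then polynomially many rounds are needed to reach $\tilde O(1/\sqrt{MN})$.

## 5 Discussions and Future Work

The rate $\sqrt d/N$ is familiar as the price of differential privacy. For $d\le N$, our results give it a second meaning. It is the accuracy limit of non-private protocols with polylogarithmically many rounds, however large the polynomial number of clients.

The full trade-off is not determined here. For $d\ll NR^2$, the lower bound decays as $R^{-2}$ and the upper bound as $R^{-1}$. The lower bound also requires $R\le\tilde O(d^{1/3})$. For $d<N$ and small $\varepsilon$, there is a further gap of up to $1/\varepsilon$.

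Our algorithm uses both the common data distribution and the convexity of each sample loss. We have also treated sampling from the log-concave law (4) as exact. Gopi et al. (2022) give efficient approximate samplers for such laws, but we have not optimized local computation.

## Appendix A. Proof of Theorem 1

The proof has three parts.

- We construct a random instance in which low risk requires predicting the ends of hidden strings.
- We show that the transcript is almost independent of the end of each string.
- We convert this into a bound on the risk.

We bound the average risk over the random instance, so we may fix all coins and assume the protocol is deterministic. Symbols introduced in this appendix are local to it.

### A.1 Constructing the hard instance

Let $s$ be the smallest multiple of $8$ that is at least $C_0\Lambda$, where $C_0$ is a large universal constant. Set
$$k=(R+1)s,\qquad \zeta=\frac1{64k},\qquad p=\lceil4s/\zeta^2\rceil .$$

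There are unit vectors $v_b\in\mathbb R^p$, indexed by $b\in\{\pm1\}^s$, with $|\langle v_b,v_{b'}\rangle|\le\zeta$ for $b\ne b'$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-2s}$, and there are fewer than $4^s/2$ pairs.

For $C$ large enough, the hypothesis gives $d\ge pk$. Put
$$w=\lfloor d/(pk)\rfloor,\qquad n=wk\ge\frac d{2p},\qquad h=\frac1{2\sqrt n}.$$
Center $\mathcal X$ at the origin. Divide $np$ of the coordinates into $w$ *chains*, each consisting of $k$ blocks $x_1,\dots,x_k\in\mathbb R^p$. We omit the chain index when discussing one chain.

**Hidden strings.** Each chain has an independent uniform string $a\in\{\pm1\}^k$. Put $a_i=1$ for $i\le0$, and let $b_i=(a_{i-s+1},\dots,a_i)$.

A *table* is a map $\pi:\{\pm1\}^s\to\{\pm1\}$. Write $b^\pi$ for the string obtained by deleting the first entry of $b$ and appending $\pi(b)$. A *planted table for link $i$* is uniformly random subject to $\pi(b_{i-1})=a_i$. For such a table, $b_{i-1}^\pi=b_i$.

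With the constant $x_0:=hv_{b_0}$, define the convex function
$$\phi_{i,\pi}(x)=\max_{b}\big[\langle v_b,x_{i-1}\rangle-\langle v_{b^\pi},x_i\rangle-2\zeta h\big]_+ .$$

**Samples.** A sample selects a set $I$ of links, including each of the $n$ links independently with probability $q=1/(100N)$. For each selected link it draws a fresh planted table. Its loss is the sum of the corresponding functions $\phi$, divided by $2\sqrt{|I|}$. The loss is zero if $I$ is empty.

A subgradient of the sum consists of at most $2|I|$ vectors of norm at most one, with at most two in any block. Its norm is therefore at most $2\sqrt{|I|}$, so the loss is $1$-Lipschitz.

**The population loss.** The point with blocks $x_i=hv_{b_i}$ has norm $1/2$, and every planted $\phi_{i,\pi}$ vanishes there. For $b=b_{i-1}$ the two inner products cancel, and for any other $b$ their difference is at most $2\zeta h$. Hence $\min_{\mathcal X}\mathcal L=0$.

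Every link has the same weight in $\mathcal L$. By Jensen's inequality, that weight is
$$\kappa:=q\,\mathbb E\Big[\frac1{2\sqrt{|I|}}\ \Big|\ i\in I\Big]\ge\frac q{2\sqrt{1+nq}} .$$
Take $b=b_{i-1}$ in each maximum and sum along each chain. The sum telescopes, giving

$$\mathcal L(x)\ge\kappa\sum_{j=1}^w\Big(\tfrac{31}{32}h-\langle v_{b_k^j},x_k^j\rangle\Big), \tag{5}$$

where $j$ indexes the chains.

### A.2 The protocol advances one segment per round

Fix a chain and divide its links into $R+1$ consecutive *segments* of length $s$. Condition on the strings of all other chains. Condition also on the *pattern*, meaning the sets $I$ of all $MN$ samples. The string $a$ remains uniform, and given $a$ the clients' datasets are independent.

Call the pattern *good* if every client has at most $t:=s/8$ tables in each pair of consecutive segments of this chain. Each such count is binomial with mean $s/50$. It exceeds $t$ with probability at most $(8e/50)^{s/8}\le\gamma$, where $\gamma:=2^{-s/8}$. Thus

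$$\Pr[\text{the pattern is not good}]\le MR\gamma. \tag{6}$$

Fix a good pattern for the rest of this subsection. Our choice of $s$ ensures $R\gamma\le1/2$.

For a given client and $0\le u\le R+1$, let $P_u$ be the law of its dataset when this chain's tables are planted in segments $1,\dots,u$ and uniform in later segments. Tables of other chains remain planted. The law $P_u$ depends on $a$ only through $a_{\le us}$, and $P_{R+1}$ is the true law.

**Lemma 1.** *Fix $1\le r\le R$, the prefix $a_{\le(r-1)s}$, and a set $A$ of datasets. Let $\beta=P_{r-1}(A)$. Averaging over the remaining bits of $a$,*
$$\mathbb E_a|P_{r+1}(A)-P_r(A)|\le\gamma^2\beta\sqrt{2\log(1/\beta)} .$$

*Proof.* List the client's tables in segments $r$ and $r+1$ as $\pi_1,\pi_2,\dots$, with those of segment $r$ first. There are at most $t$ of them. If $\pi_l$ belongs to link $i$, put $\chi_l=a_i\pi_l(b_{i-1})$. Planting this table multiplies the density by $1+\chi_l$. In particular, if $\beta=0$ then the left side is zero.

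Otherwise, let $\mu$ be $P_{r-1}$ conditioned on $A$. This law does not depend on the remaining bits of $a$. Telescoping the product of densities gives
$$P_{r+1}(A)-P_r(A)=\beta\sum_{l\text{ in segment }r+1}\mathbb E_\mu\Big[\chi_l\prod_{l'<l}(1+\chi_{l'})\Big].$$

Fix such an $l$, belonging to link $i$. Let $Y$ be the dataset with $\pi_l$ removed, and let $f_b(Y)=\mathbb E_\mu[\pi_l(b)\mid Y]$. For fixed $a$, the product over $l'<l$ is a function of $Y$ with values in $[0,2^t]$. So the $l$-th expectation has absolute value at most $2^t\,\mathbb E_\mu|f_{b_{i-1}}(Y)|$.

Under $P_{r-1}$, the entries of $\pi_l$ are independent uniform signs, independent of $Y$. Pinsker's inequality, superadditivity of relative entropy with respect to a product law, and the chain rule give
$$\mathbb E_\mu\sum_bf_b(Y)^2\le2\,\mathrm{KL}(\mu\,\|\,P_{r-1})=2\log(1/\beta).$$

Since $i>rs$, the window $b_{i-1}$ lies outside the fixed prefix and is uniform on $\{\pm1\}^s$. By Cauchy–Schwarz,
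$$\mathbb E_a\mathbb E_\mu|f_{b_{i-1}}(Y)|\le2^{-s/2}\sqrt{2\log(1/\beta)}.$$
Sum over $l$ and use $t2^t2^{-s/2}\le2^{-s/4}=\gamma^2$. ∎

**Lemma 2.** *Let $P$ be the joint law of $a$ and the transcript $\Pi$. There is a law $Q$ under which $b_k$ is uniform and independent of $\Pi$, and*
$$\mathrm{TV}(P,Q)\le5MR\sqrt{RB}\,\gamma .$$

*Proof.* **Step 1: The reference process.** Given a transcript, let $A_{m,r}$ be the set of datasets on which client $m$ would send its recorded messages in rounds $1,\dots,r$. The set $A_{m,0}$ contains all datasets. The set $A_{m,r}$ is determined by $\Pi_{<r}$ and client $m$'s own message in round $r$. As that message varies, these sets partition $A_{m,r-1}$.

Below, $P_u(A_{m,r})$ always refers to client $m$'s law. By independence,
$$P(\Pi\mid a)=\prod_mP_{R+1}(A_{m,R}).$$

Under $Q$, the string $a$ is uniform. In round $r$, the clients draw their messages independently, with probabilities
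$$Q_{m,r}=\frac{P_r(A_{m,r})}{P_r(A_{m,r-1})}.$$
If the denominator is zero, the client sends a fixed default message with probability one.

Under $Q$, the bits $a_{>rs}$ are uniform and independent of $(a_{\le rs},\Pi_{\le r})$. Taking $r=R$ shows that $b_k$ is uniform and independent of $\Pi$.

**Step 2: Comparing likelihoods.** Say that client $m$ *fails in round $r$* if
$$P_{r+1}(A_{m,r})<(1-\gamma)P_r(A_{m,r}).$$
If it does not fail in rounds $1,\dots,r$, induction gives, $Q$-almost surely,

$$P_{r+1}(A_{m,r})\ge(1-\gamma)^r\prod_{r'\le r}Q_{m,r'}>0 . \tag{7}$$

In particular, no denominator vanishes before a failure. When nobody fails, $P(\Pi\mid a)\ge(1-MR\gamma)Q(\Pi\mid a)$. Therefore

$$\mathrm{TV}(P,Q)\le MR\gamma+Q(\text{some client fails}). \tag{8}$$

**Step 3: The first failure.** Fix $m$ and $r$, and condition on $\mathcal G=(a_{\le(r-1)s},\Pi_{<r})$. Let $\mathcal E$ be the event that client $m$ does not fail in rounds $1,\dots,r-2$, and put $\beta_0=P_{r-1}(A_{m,r-1})$. Both are determined by $\mathcal G$.

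On $\mathcal E$, (7) and the definition of $Q_{m,r-1}$ give $\beta_0\ge\frac12\prod_{r'<r}Q_{m,r'}$. For $r=1$ this holds because $\beta_0=1$. Each message has entropy at most $B\log2$, so

$$\mathbb E_Q[\mathbb 1_{\mathcal E}\log(1/\beta_0)]\le(1+(r-1)B)\log2. \tag{9}$$

For each possible message $\omega$ in round $r$, let $A^\omega$ be the resulting set $A_{m,r}$, and let $\beta_\omega=P_{r-1}(A^\omega)$. Then $\sum_\omega\beta_\omega=\beta_0$.

If the client first fails in round $r$, with message $\omega$, then $\mathcal E$ holds and
$$P_r(A_{m,r-1})\ge\beta_0/2,\qquad P_r(A^\omega)\le\gamma^{-1}|P_{r+1}(A^\omega)-P_r(A^\omega)| .$$

Given $\mathcal G$, the remaining bits of $a$ are uniform. By Lemma 1, on $\mathcal E$ the conditional probability of a first failure in round $r$ is at most
$$\frac2{\gamma\beta_0}\sum_\omega\mathbb E_a|P_{r+1}(A^\omega)-P_r(A^\omega)|\le2\gamma\sum_\omega\frac{\beta_\omega}{\beta_0}\sqrt{2\log\frac1{\beta_\omega}}\le2\gamma\sqrt{2B\log2+2\log\frac1{\beta_0}} .$$
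The last step uses Jensen's inequality and the entropy bound for the distribution $(\beta_\omega/\beta_0)_\omega$.

By (9) and Jensen's inequality again, the unconditional probability is at most $4\gamma\sqrt{RB}$. Sum over $m$ and $r$ and apply (8). ∎

### A.3 Completing the bound

For chain $j$, let $\bar v_j$ be the conditional mean of $v_{b_k^j}$ given the transcript, the pattern and the other chains' strings. Let $\Delta$ be the total variation distance between the corresponding conditional law of $b^j_k$ and the uniform law.

The uniform average $\bar v$ of the vectors $v_b$ satisfies $\|\bar v\|^2\le\zeta+2^{-s}$. Also $\|\bar v_j-\bar v\|\le2\Delta$, and both vectors have norm at most one. Hence
$$\|\bar v_j\|^2\le\zeta+2^{-s}+4\Delta .$$

For a good pattern, the mean of $\Delta$ is at most $2\,\mathrm{TV}(P,Q)$, by the triangle inequality. Lemma 2 and (6) now give
$$\mathbb E\|\bar v_j\|^2\le\zeta+2^{-s}+41MR\sqrt{RB}\,2^{-s/8}\le\frac1{16k},$$
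provided $C_0$ is large enough.

The output $\hat x$ is a function of the transcript and has norm at most $1/2$. By Cauchy–Schwarz,
$$\mathbb E\sum_j\langle v_{b_k^j},\hat x^j_k\rangle=\mathbb E\sum_j\langle\bar v_j,\hat x_k^j\rangle\le\frac12\sqrt{\frac w{16k}}=\frac{wh}4 .$$

Substituting into (5) yields
$$\mathbb E\,\mathcal L(\hat x)\ge\frac{\kappa wh}2\ge\frac{q\sqrt n}{8k\sqrt{1+nq}}\gtrsim\frac1k\min\Big\{\frac1{\sqrt N},\frac{\sqrt n}N\Big\}.$$
Since $k\lesssim R\Lambda$ and $n\gtrsim d/(k^2\Lambda)$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

We verify communication, privacy and accuracy in turn. The assumptions on $R$ and $M$ give $T,K\ge1$ and

$$\frac1T\lesssim\frac JR+\frac1{\sqrt M},\qquad \frac{\nu^2}T\le\frac{4J}M\Big(\frac{20}N+d\sigma^2\Big). \tag{10}$$

**Communication cost.** Each mode uses at most $J(T+1)\le R$ rounds and at most $2JKT\le M$ clients. A message has $O(d\log(2Q_0\sqrt d/\tau))=\tilde O(d)$ bits.

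Before noise is added, every transmitted vector has norm at most one. For the plain mode, this follows from strong convexity: with $p=p_{S,\lambda}(c)$ and $c\in\mathcal X$,
$$\lambda\|c-p\|^2\le\hat{\mathcal L}_S(c)-\hat{\mathcal L}_S(p)\le\|c-p\|.$$

By a Gaussian tail bound, the probability that any coordinate is ever clipped is at most $1/(MN)$. The excess risk never exceeds one, so we may analyze the algorithm without clipping, at an additive cost of $1/(MN)$. Each rounding error then has conditional mean zero and norm at most $\tau$.

**Privacy.** We use the following published facts.

**Lemma 3.** *Let $U,U'$ be $\lambda$-strongly convex on $\mathcal X$. Let $\mu,\mu'$ have densities proportional to $e^{-U/\theta}$ and $e^{-U'/\theta}$ on $\mathcal X$.*

- *(a) (Brascamp and Lieb, 1976.) Every $L$-Lipschitz function $f$ satisfies $\mathrm{Var}_\mu f\le\theta L^2/\lambda$.*
- *(b) (Gopi et al., 2022, Corollary 4.3.) If $U-U'$ is $L$-Lipschitz, the Rényi divergence of order $\alpha>1$ between $\mu$ and $\mu'$ is at most $\alpha L^2/(2\lambda\theta)$.*
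- *(c) (Bun and Steinke, 2016.) Suppose a mechanism's Rényi divergences on neighboring datasets are at most $\alpha\rho$ for all $\alpha>1$. Then it is $(\rho+2\sqrt{\rho\log(1/\delta_0)},\delta_0)$ differentially private. Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $L$ satisfies this with $\rho=L^2/(2\sigma^2)$.*

The function $D_{\ell(\cdot;z)}(\cdot,y)$ is $2$-Lipschitz. Replacing one sample therefore changes $U_{S,c}$ by a $6/N$-Lipschitz function.

The vector $\nabla\hat{\mathcal L}_S(y)$ has sensitivity $2/N$. So does $\lambda\,p_{S,\lambda}(c)$, for any $\lambda>0$. Indeed, adding the strong convexity inequalities for two neighboring datasets gives $\lambda\|p-p'\|^2\le\frac2N\|p-p'\|$.

Since $\lambda\theta=\sigma^2$ in the anchored mode, every message satisfies the condition of Lemma 3(c), whenever $\sigma>0$, with
$$\rho=\frac{18}{N^2\sigma^2}=\frac{\varepsilon_0^2}{9\log(1/\delta_0)}.$$
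Each message is thus $(\varepsilon_0,\delta_0)$ differentially private. Quantization is post-processing and each client speaks once, which proves the privacy claim.

**Accuracy.** Steps 1–4 treat the anchored mode, and Step 5 treats the plain mode.

**Step 1: The samples estimate the gradient of a convex function.** Fix $y$ and $g$, and define
$$\Phi(c)=-\theta\,\mathbb E_S\log\int_{\mathcal X}e^{-U_{S,c}(x)/\theta}dx .$$

**Lemma 4.** *The function $\Phi$ is convex and $\lambda$-smooth. If $S\sim\mathcal P^N$ and $x\sim\mu_{S,c}$, then*
$$\nabla\Phi(c)=\lambda(c-\mathbb Ex),\qquad\lambda^2\,\mathbb E\|x-\mathbb Ex\|^2\le d\sigma^2+18/N .$$

*Proof.* Differentiation gives the gradient formula and
$$\nabla^2\Phi(c)=\lambda I-\frac{\lambda^2}\theta\,\mathbb E_S\mathrm{Cov}(\mu_{S,c}).$$
Lemma 3(a) gives $\mathrm{Cov}(\mu_{S,c})\preceq(\theta/\lambda)I$. This proves convexity and smoothness. It also bounds the variance of $\lambda x$ given $S$ by $d\lambda\theta=d\sigma^2$.

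Let $m_S$ be the mean of $\mu_{S,c}$. For neighboring $S,S'$, put $f=U_{S',c}-U_{S,c}$ and consider the Gibbs laws of $U_{S,c}+sf$ for $s\in[0,1]$. All these potentials are $\lambda$-strongly convex.

For a unit vector $e$, the derivative in $s$ of the mean of $\langle e,x\rangle$ is $-\mathrm{Cov}(\langle e,x\rangle,f(x))/\theta$. By Cauchy–Schwarz and Lemma 3(a), its absolute value is at most $6/(\lambda N)$. Thus $\|m_S-m_{S'}\|\le6/(\lambda N)$. The Efron–Stein inequality now gives $\lambda^2\mathbb E\|m_S-\mathbb Em_S\|^2\le18/N$. ∎

**Step 2: Privacy gives contraction.**

**Lemma 5.** *Fix $y,c\in\mathcal X$ and $g\in\mathbb R^d$. If $S\sim\mathcal P^N$ and $x\sim\mu_{S,c}$, then*
$$\mathbb EV(x)\le\tfrac12V(y)+\|g-\nabla\mathcal L(y)\|+\theta d+4\delta_0+\langle\nabla\Phi(c),c-x^\star\rangle .$$

*Proof.* Write $U=U_{S,c}$. For $0<s\le1$, convexity gives $x^\star+s(\mathcal X-x^\star)\subseteq\mathcal X$. Hence
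$$s^d\int_{\mathcal X}e^{-U(x^\star+s(x-x^\star))/\theta}dx\le\int_{\mathcal X}e^{-U(x)/\theta}dx,$$
with equality at $s=1$. The derivative of the left side at $s=1$ is therefore nonnegative. This says that $\mathbb E\langle\nabla U(x),x-x^\star\rangle\le\theta d$.

Expand $\nabla U$, and use Lemma 4 and the inequality $\langle c-x,x-x^\star\rangle\le\langle c-x,c-x^\star\rangle$. We obtain

$$\tfrac32\,\mathbb E\langle\nabla\hat{\mathcal L}_S(x)-\nabla\hat{\mathcal L}_S(y),x-x^\star\rangle+\mathbb E\langle g,x-x^\star\rangle\le\theta d+\langle\nabla\Phi(c),c-x^\star\rangle. \tag{11}$$

For any differentiable $f$, the three-point identity reads

$$\langle\nabla f(x)-\nabla f(y),x-x^\star\rangle=D_f(x^\star,x)+D_f(x,y)-D_f(x^\star,y). \tag{12}$$

The two terms on the right that involve $x$ are nonnegative. Define
$$\psi(x,z)=D_{\ell(\cdot;z)}(x^\star,x)+D_{\ell(\cdot;z)}(x,y)\in[0,4].$$

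Write $S=(z_1,\dots,z_N)$ and let $z'$ be a fresh sample. Let $x^{(i)}$ be the sampler's output when $z_i$ is replaced by $z'$. Applying $(\varepsilon_0,\delta_0)$ privacy conditionally on $(S,z')$, and then exchanging $z_i$ with $z'$, gives
$$\mathbb E\psi(x,z')\le e^{\varepsilon_0}\mathbb E\psi(x^{(i)},z')+4\delta_0=e^{\varepsilon_0}\mathbb E\psi(x,z_i)+4\delta_0 .$$

Average over $i$ and use $e^{\varepsilon_0}\le3/2$:
$$\mathbb E[D(x^\star,x)+D(x,y)]\le\tfrac32\,\mathbb E[D_S(x^\star,x)+D_S(x,y)]+4\delta_0 .$$

The remaining term in (12) involves only fixed points, so $\mathbb ED_S(x^\star,y)=D(x^\star,y)$. Applying (12) to $\hat{\mathcal L}_S$ and to $\mathcal L$ shows that the first term of (11) is at least
$$\mathbb E\langle\nabla\mathcal L(x)-\nabla\mathcal L(y),x-x^\star\rangle-\tfrac12D(x^\star,y)-4\delta_0 .$$

Since $\|x-x^\star\|\le1$, the whole left side of (11) is at least
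$$\mathbb EV(x)-\|g-\nabla\mathcal L(y)\|-\tfrac12D(x^\star,y)-4\delta_0.$$
Finally, $D(x^\star,y)\le V(y)$ by (2). ∎

**Step 3: The outer loop controls the remaining term.** The first bound below is the usual guarantee for (3). The second is the one needed in Lemma 5.

**Lemma 6.** *Let $\Phi$ be convex and $\lambda$-smooth on $\mathbb R^d$, with $c-\nabla\Phi(c)/\lambda\in\mathcal X$ for all $c\in\mathcal X$. Suppose that, given the past, $G_t$ has mean $\nabla\Phi(c_t)$ and total variance at most $\nu^2$. Put $E=4\lambda/T^2+3\nu/\sqrt T$. Then, for every fixed $u\in\mathcal X$,*
$$\mathbb E\Phi(w_T)-\Phi(u)\le E,\qquad\sum_{t=1}^T\frac t{A_T}\mathbb E\langle\nabla\Phi(c_t),c_t-u\rangle\le(1+6\log(T+1))E .$$

*Proof.* Write $\nabla_t=\nabla\Phi(c_t)$ and $\xi_t=G_t-\nabla_t$. We have $w_t-c_t=(t/A_t)(v_t-v_{t-1})$ and $t^2\le2A_t$. Smoothness and convexity give
$$A_t\Phi(w_t)\le A_{t-1}\Phi(w_{t-1})+t\big[\Phi(c_t)+\langle\nabla_t,v_t-c_t\rangle\big]+\lambda\|v_t-v_{t-1}\|^2 .$$

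The projection inequality and Young's inequality give
$$t\langle\nabla_t,v_t-u\rangle\le\frac{\|v_{t-1}-u\|^2-\|v_t-u\|^2}{2\eta}-\frac{\|v_t-v_{t-1}\|^2}{4\eta}+\eta t^2\|\xi_t\|^2-t\langle\xi_t,v_{t-1}-u\rangle .$$

Combine these inequalities, use $\eta\le1/(4\lambda)$, sum over rounds and take expectations. With $\Gamma=2\lambda+\frac32\nu T^{3/2}$, we obtain for all $t\le T$ that

$$A_t\,\mathbb E\Phi(w_t)\le\Gamma+\sum_{i\le t}i\,\mathbb E\big[\Phi(c_i)+\langle\nabla_i,u-c_i\rangle\big]. \tag{13}$$

By convexity, $\mathbb E\Phi(w_t)-\Phi(u)\le\Gamma/A_t$. Since $\Gamma/A_T\le E$, the first claim follows.

Let $\Phi^\star=\min_{\mathcal X}\Phi$. The gradient vanishes at a minimizer, since otherwise a gradient step would stay in $\mathcal X$ and decrease $\Phi$. So $\Phi^\star$ is the global minimum, and $\|\nabla\Phi(w)\|^2\le2\lambda(\Phi(w)-\Phi^\star)$ for all $w$. Smoothness and Young's inequality then give
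$$\mathbb E\Phi(c_t)-\Phi^\star\le2(\mathbb E\Phi(w_t)-\Phi^\star)+\lambda\,\mathbb E\|c_t-w_t\|^2\le\frac{2\Gamma+2\lambda}{A_t}\le\frac{3\Gamma}{A_t}.$$

Rearranging (13) at $t=T$ and using $\Phi(w_T)\ge\Phi^\star$ yields
$$\sum_{t\le T}t\,\mathbb E\langle\nabla_t,c_t-u\rangle\le\Gamma+\sum_{t\le T}\frac{3\Gamma t}{A_t}\le\Gamma(1+6\log(T+1)).$$
Dividing by $A_T$ proves the second claim. ∎

**Step 4: The bound for the anchored mode.** Let $y_j$ be the anchor after $j$ epochs. The clients who estimate its gradient are fresh, so $\mathbb E\|g-\nabla\mathcal L(y_j)\|\le\nu/\sqrt T$.

Condition on $y_j$ and $g$. This fixes $\Phi$ for the epoch. Each round uses fresh clients, and rounding adds at most $\lambda^2\tau^2\le1/N$ to each client's variance. By Lemma 4, the hypotheses of Lemma 6 hold.

Apply Lemma 5, conditionally on the past, to the first client of each round. Average with weights $t/A_T$ and apply Lemma 6 with $u=x^\star$. Rounding and projection move the chosen sample by at most $\tau$, and $V$ is $(MN+1)$-Lipschitz on $\mathcal X$. Therefore
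$$\mathbb EV(y_{j+1})\le\tfrac12\mathbb EV(y_j)+\frac\nu{\sqrt T}+\theta d+4\delta_0+(1+6\log(T+1))E+(MN+1)\tau .$$

Our parameters satisfy $\theta d=\lambda/T^2=\sigma\sqrt d/T$, and $V(y_0)\le1$. Iterating and using (2),
$$\mathbb E\mathcal L(y_J)-\mathcal L(x^\star)\le\mathbb EV(y_J)\lesssim\frac1{MN}+\log(2T)\Big(\frac{\sigma\sqrt d}T+\frac\nu{\sqrt T}\Big).$$

Here $\sigma\sqrt d=\tilde O(\sqrt d/(N\bar\varepsilon))$, and in this mode $\sqrt d/(N\bar\varepsilon)\le1/\sqrt N$. By (10), the excess risk is
$$\tilde O\Big(\frac1{\sqrt{MN}}+\frac{\sqrt d}{RN\bar\varepsilon}\Big),$$
as required.

**Step 5: The bound for the plain mode.** Define
$$\Phi_\lambda(c)=\mathbb E_S\min_{x\in\mathcal X}\Big\{\hat{\mathcal L}_S(x)+\frac\lambda2\|x-c\|^2\Big\},\qquad\bar p_\lambda(c)=\mathbb E_S\,p_{S,\lambda}(c).$$
As an average of Moreau envelopes, $\Phi_\lambda$ is convex and $\lambda$-smooth, with gradient $\lambda(c-\bar p_\lambda(c))$.

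By the sensitivity bound and Efron–Stein, a client's rounded answer is an unbiased gradient estimate with variance at most $2/N+d\sigma^2+\tau^2\le K\nu^2$. This holds for every value of the proximal parameter.

For all $u\in\mathcal X$, we also have

$$\Phi_\lambda(c)\le\mathcal L(u)+\frac\lambda2\|u-c\|^2,\qquad\mathcal L(\bar p_\lambda(c))\le\Phi_\lambda(c)+\frac2{\lambda N}. \tag{14}$$

The first inequality follows by evaluating the objective at $u$. For the second, replacing one sample moves $p=p_{S,\lambda}(c)$ by at most $2/(\lambda N)$. Exchanging that sample with a fresh one gives $\mathbb E\mathcal L(p)\le\mathbb E\hat{\mathcal L}_S(p)+2/(\lambda N)$. Jensen's inequality completes the argument.

Put $\nu_0=\nu/\sqrt T$. Lemma 6 and (14) give
$$\mathbb E\Phi_\lambda(u_0)\le\mathcal L(x^\star)+4\lambda/T^2+3\nu_0 .$$

In the final $J$ rounds, $\mathbb E\|u_{j+1}-\bar p_{\lambda_j}(u_j)\|^2\le\nu_0^2/\lambda_j^2$. Both parts of (14) then yield
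$$\mathbb E\Phi_{\lambda_{j+1}}(u_{j+1})\le\mathbb E\mathcal L(\bar p_{\lambda_j}(u_j))+\frac{\nu_0^2}{\lambda_j}\le\mathbb E\Phi_{\lambda_j}(u_j)+\frac{2/N+\nu_0^2}{\lambda_j}.$$

Sum the geometric series, and use the Lipschitz property of $\mathcal L$ to pass from $\bar p_{\lambda_{J-1}}(u_{J-1})$ to $u_J$. Since $\lambda=T/\sqrt N+\nu_0$,
$$\mathbb E\mathcal L(u_J)-\mathcal L(x^\star)\le\frac{4\lambda}{T^2}+3\nu_0+\frac2\lambda\Big(\frac2N+\nu_0^2\Big)+\frac{\nu_0}{\lambda_{J-1}}\lesssim\frac1{T\sqrt N}+\nu_0+\frac1{MN}.$$

By (10), this is $\tilde O(\mathsf{OPT}+1/(R\sqrt N))$, which is the claimed bound when $d>N\bar\varepsilon^2$. In either mode, the initial smoothing and the clipping add only $O(1/(MN))$. ∎
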